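# When Robust Stability of One Trajectory Implies Robust Incremental Stability: A Converse Theorem for Differential IQCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential integral quadratic constraints certify a gain bound between any two solutions of an uncertain nonlinear system. We give conditions under which the underlying dissipation inequality is already necessary for a gain bound about a single solution. The nominal system is nonlinear and incrementally stable, with no feedthrough around the uncertainty. The uncertainty is causal, time-invariant and block diagonal, with one strictly positive-negative rational multiplier per block. The reference input excites every block persistently and aperiodically, and it is either generic or a matched disturbance with a nonempty limit set. For solutions starting from rest, the robust global $L_2$ gain about this one input then equals the robust incremental gain, and constant multiplier coefficients are lossless. If no coefficients certify stability, a single admissible uncertainty makes the loop discontinuous at the reference. For a linear nominal system and bounds uniform in the uncertainty, any input that reaches every block suffices, however small or brief.

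## I. Introduction

Integral quadratic constraints (IQCs) [1] reduce robustness analysis to an inequality for the nominal system. Wang and Manchester [2] combined them with contraction analysis [3]. They impose a *differential IQC* ($\delta$-IQC) on the derivative of the uncertainty and check a dissipation inequality on the linearizations of a nonlinear nominal system. The conclusion is an *incremental* $L_2$ gain, which compares any two solutions. They also consider the weaker *global* gain, which compares each solution with one reference. Their motivation is the requirement of Zames [4] that a stable loop be continuous as well as bounded.

When only one reference is of interest, this test appears wasteful in three ways. It certifies all references. It checks the nominal system along every signal at the uncertainty output, without asking whether an uncertainty can produce that signal. It also makes no use of time invariance. For Lur'e systems such information matters. Zames–Falb multipliers are valid about an equilibrium but not incrementally [5], the loops they certify can be discontinuous [6], and a subclass remains valid under periodic forcing [7]. One might therefore expect a weaker test for any given reference.

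Existing converse theorems do not settle this question. For a linear plant, constant scalings are necessary against time-varying uncertainty [8], [9], and frequency-dependent scalings against slowly varying uncertainty [10]. A converse small-gain theorem for nonlinear plants was given in [11], and converse IQC theorems for linear systems in [12]. The Zames–Falb test is exact after lifting the plant [13], but not in general [14]. None of these results obtains a property of all trajectories of a nonlinear plant from a hypothesis about one.

In this paper we obtain such a result. We consider an incrementally stable nominal system without feedthrough around the uncertainty. Each uncertainty block ranges over all causal time-invariant operators satisfying one strictly positive-negative rational $\delta$-IQC. We fix one input that excites each block persistently and aperiodically, and that meets a matching or genericity condition (Assumption 3). Gains are measured from rest.

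- If every admissible loop has global gain below $\alpha$ about this input, then the differential dissipation inequality holds, with constant coefficients, along all trajectories from rest. All the loops then have incremental gain below $\alpha$, uniformly (Theorem 6). The hypothesis allows the margin and a bias to depend on the uncertainty.
- If every admissible loop is merely continuous at this input, then all the loops have a common finite incremental gain (Corollary 7).
- For a linear nominal system and uniform, unbiased bounds, Assumption 3 can be replaced by the condition that no block receives the zero signal (Theorem 9).

The main step is to show that an aperiodic signal can serve as a clock, which a time-invariant operator can read with arbitrarily small incremental gain. The uncertainty waits, steers the plant to a trajectory on which the dissipation inequality fails, and then acts as a time-varying operator. Signal recognition also underlies the time-invariant perturbations of [15], but there no incremental bound has to be respected. Our separation argument follows Megretski and Treil [8], and the use of repeated, delayed signals follows [9].

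Section II fixes notation. Section III constructs the time-invariant operators. Section IV proves the converse theorems, and Section V shows that their excitation hypotheses cannot be dropped.

## II. Background

### A. Notation

$\mathcal L_2$ is the space of square-integrable signals on $\mathbb R$. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals that vanish on some left half-line. We write $\|y\|_J$ for the norm on an interval $J$ and $\|y\|_T$ for the norm on $(-\infty,T]$. The delay is $(S_\tau y)(t)=y(t-\tau)$. The increment of a pair of signals $y^0,y^1$ is $\tilde y=y^1-y^0$.

An operator on $\mathcal L_{2e}$ is *time-invariant* if it commutes with every $S_\tau$. It then maps $0$ to $0$. An operator $\Phi$ is *nonexpansive* if $\|\Phi(y^1)-\Phi(y^0)\|_T\le\|\tilde y\|_T$ for all $T$, which implies causality. The symbols $\mathbb{RL}_\infty$, $\mathbb{RH}_\infty$ and $\Pi^\sim(s)=\Pi(-s)'$ have their usual meanings.

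### B. Differential Dynamics

The nominal system $G$ is

$$\dot x=f(x,w,d),\qquad v=g(x,d),\qquad e=h(x,w,d),\tag{1}$$

where $f,g,h$ are smooth and vanish at the origin. We put $u=(w,d)$. Inputs and outputs vanish for $t<0$, and a solution starts *from rest* if $x(0)=0$. The differential dynamics along a solution are

$$\dot\delta_x=f_x\delta_x+f_u\delta_u,\qquad \delta_v=g_x\delta_x+g_d\delta_d,\qquad \delta_e=h_x\delta_x+h_u\delta_u.\tag{2}$$

### C. Differential IQCs

A multiplier $\Pi=\Pi^\sim\in\mathbb{RL}_\infty$ defines the form

$$\sigma(v,w)=\frac1{2\pi}\int_{-\infty}^{\infty}\begin{bmatrix}\hat v\\ \hat w\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}\hat v\\ \hat w\end{bmatrix}d\omega .\tag{3}$$

**Assumption 1.** The diagonal blocks of $\Pi$ satisfy $\Pi_{vv}(j\omega)>0$ and $\Pi_{ww}(j\omega)<0$ for all $\omega\in\mathbb R\cup\{\infty\}$.

We use the $\delta$-IQC in its integrated form [2, Prop. 1], which needs no differentiability.

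**Definition 1.** An operator $w=\Delta(v)$ on $\mathcal L_{2e}$ is *admissible* if it is causal and time-invariant, and any two input-output pairs with $\tilde v\in\mathcal L_2$ satisfy

$$\tilde w\in\mathcal L_2,\qquad \sigma(\tilde v,\tilde w)\ge0.\tag{4}$$

By Assumption 1 and causality, all admissible operators satisfy $\|\tilde w\|_T\le C\|\tilde v\|_T$ with one constant $C$. Moreover, $\mu\Delta$ is admissible for $0\le\mu\le1$, since $\sigma(\tilde v,\mu\tilde w)$ is concave in $\mu$ and nonnegative at both ends.

## III. Time-Invariant Operators with a Differential IQC

We first reduce the construction of admissible operators to that of nonexpansive ones.

**Proposition 1.** *Under Assumption 1 there are $\kappa>0$ and $\Psi,\Gamma,\Theta\in\mathbb{RH}_\infty$, with $\Theta^{-1}\in\mathbb{RH}_\infty$ and $\|\Gamma\|_\infty<1$, such that the signals*

$$z=\Theta w,\qquad y=\Psi v+\Gamma z\tag{5}$$

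*satisfy $\sigma(v,w)=\|y\|^2-\|z\|^2$ on $\mathcal L_2$, and $\kappa v$ is a subvector of $y$. If $\Phi$ is time-invariant and nonexpansive, the equation $z=\Phi(y)$ defines an admissible operator $\Delta$. For all $v,w\in\mathcal L_{2e}$,*

$$\|w-\Delta(v)\|_T\le\frac{\|\Theta^{-1}\|_\infty}{1-\|\Gamma\|_\infty}\,\|z-\Phi(y)\|_T.\tag{6}$$

*Proof.* Choose $\kappa$ with $\Pi_{vv}-\kappa^2I>0$ on the extended imaginary axis. Take stable, stably invertible spectral factors $A,\Theta$ with

$$A^\sim A=\Pi_{vv}-\kappa^2I,\qquad \Theta^\sim\Theta=B^\sim B-\Pi_{ww},\qquad B:=(A^\sim)^{-1}\Pi_{vw}.$$

Then $\|B\Theta^{-1}\|_\infty<1$ because $\Pi_{ww}<0$. Let $\beta$ be a scalar rational inner function for which $\beta B$ is stable. The choice $\Psi=\operatorname{col}(\beta A,\kappa I)$ and $\Gamma=\operatorname{col}(\beta B\Theta^{-1},0)$ gives the identity for $\sigma$.

For each $v$, the map $z\mapsto\Phi(\Psi v+\Gamma z)$ is a contraction with constant $\|\Gamma\|_\infty$ on every finite horizon. Its fixed point defines $\Delta(v)=\Theta^{-1}z$, which is causal and time-invariant by uniqueness. Inequality (6) is the usual estimate of the distance to a fixed point. If $\tilde v\in\mathcal L_2$, then $(1-\|\Gamma\|_\infty)\|\tilde z\|_T\le\|\Psi\tilde v\|$. Hence $\tilde z,\tilde y\in\mathcal L_2$ and $\|\tilde z\|\le\|\tilde y\|$, which is (4). ∎

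**Definition 2.** A signal $y\in\mathcal L_{2e}$ is *persistently aperiodic* if $y-S_\tau y\notin\mathcal L_2$ for every $\tau>0$.

An example is the sum of two sinusoids with an irrational frequency ratio, switched on at $t=0$. Adding a signal of finite energy preserves the property.

Fix a *template* $y^\circ\in\mathcal L_{2e}$ that vanishes for $t<0$, and numbers $0<\theta\le\nu\le\frac12$ and $R,M>0$ such that

$$\|y^\circ-S_\tau y^\circ\|_M\ge4R\qquad\text{for all }\tau\ge\theta.\tag{7}$$

For $y\in\mathcal L_{2e}$ let $D_y(s)=\|S_{-s}y-y^\circ\|_M$ and $Z(y)=\{s:D_y(s)<2R\}$. The *trigger* is the continuous function

$$k_y(s)=\frac1{2\nu+\theta}\,\max_{|s'-s|\le\nu}\Big(1-\frac{D_y(s')}R\Big)_+.\tag{8}$$

It is a narrow pulse at the delay for which $y$ resembles the template. Clearly $k_{S_\tau y}=S_\tau k_y$, and $k_y(s)$ depends on $y$ only up to time $s+M+\nu$.

**Proposition 2.**

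*(a) If $y^\circ$ is persistently aperiodic, then for any $\theta$ and $R$, condition (7) holds for all large $M$. If $y^\circ$ is any template with $\|y^\circ\|_M\ge m>0$ and $M\ge\theta$, it holds with $R=m\theta/(8M)$.*

*(b) Assume (7). Then $\int k_y\le1$. Let $\|y'-y\|\le R$. If $Z(y)$ is empty, then $k_{y'}=0$. If $s\in Z(y)$, then $k_{y'}$ is supported in $[s-2\nu,s+2\nu]$, and*

$$\int|k_{y'}-k_y|\le\frac{\|y'-y\|_{s+M+1}}R,\qquad 2R<\|y\|_{s+M}<2\|y^\circ\|_M.\tag{9}$$

*(c) Assume (7). If $y=y^\circ$ up to time $M+1$, then $0\in Z(y)$, $k_y=k_{y^\circ}$ and $\int k_y\ge1-\theta/\nu$.*

*Proof.* (a) A persistently aperiodic signal is not in $\mathcal L_2$, so $\|y^\circ\|_{\tau_0}\ge4R$ for some $\tau_0>\theta$. This gives (7) when $\tau,M\ge\tau_0$, because $S_\tau y^\circ$ vanishes before $\tau_0$. The open sets $\{\tau:\|y^\circ-S_\tau y^\circ\|_M>4R\}$ increase with $M$ and cover $[\theta,\tau_0]$, so one of them contains this interval.

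For the second claim put $j=\lceil M/\tau\rceil\le2M/\theta$. Telescoping gives

$$m\le\|y^\circ-S_{j\tau}y^\circ\|_M\le j\,\|y^\circ-S_\tau y^\circ\|_M.$$

(b) Suppose that $s$ and $s+\tau$ lie in $Z(y)$, with $\tau>0$. The triangle inequality on $(-\infty,s+M]$ gives $\|y^\circ-S_\tau y^\circ\|_M<4R$. Thus $Z(y)$ has diameter at most $\theta$.

Both $(1-D_y/R)_+$ and $(1-D_{y'}/R)_+$ vanish outside $Z(y)$, and on $Z(y)$ they differ by at most $\|y'-y\|_{s+M+1}/R$. Both triggers are therefore supported in one interval of length at most $2\nu+\theta$, within $2\nu$ of $s$. This proves all claims but the last pair of inequalities. For these, (7) with large $\tau$ gives $\|y^\circ\|_M\ge4R$, and $\|y\|_{s+M}$ differs from $\|y^\circ\|_M$ by less than $2R$.

(c) Here $D_y(0)=0$. Both $Z(y)$ and $Z(y^\circ)$ lie in $[-\theta,\theta]$, where $D_y=D_{y^\circ}$. Finally, $k_y=1/(2\nu+\theta)$ on $[-\nu,\nu]$. ∎

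A trigger can start an arbitrary time-varying operation of bounded size.

**Definition 3.** An *action* with length $\ell>1$, slack $\eta\in(0,1)$ and bound $B$ is a causal map $F:\mathcal L_2[1,\ell]\to\mathcal L_2[1,\ell]$ with Lipschitz constant at most $1-\eta$ and $\|F(y)\|\le B$ for all $y$.

We do not require $F(0)=0$. An action is applied to a signal by restricting the signal to $[1,\ell]$ and extending the result by zero.

**Proposition 3.** *Consider a finite or infinite sequence of triggers $k^n$, with data $(y^\circ_n,\theta_n,\nu_n,R_n,M_n)$ satisfying (7), and actions $F_n$ with data $(\ell_n,\eta_n,B_n)$. Let $\eta_n$ be nonincreasing. With $t_0=\ell_0=0$, suppose that for $n\ge1$*

$$R_n\ge\frac{2^nB_n}{\eta_n},\qquad R_n\ge\|y_m^\circ\|_{M_m}\ \ (m<n),\qquad t_n\ge M_n+t_{n-1}+\ell_{n-1}+1.\tag{10}$$

*Then*

$$\Phi(y)=\sum_n\int k^n_y(s)\,S_{s+t_n}F_n(S_{-s-t_n}y)\,ds\tag{11}$$

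*is time-invariant and nonexpansive. Its $n$th term vanishes if $Z_n(y)$ is empty. Otherwise, for any $s_n\in Z_n(y)$, that term is supported in $J_n=s_n+t_n+[0,\ell_n+1]$, and $J_m$ lies to the left of $J_n$ when $m<n$.*

*Proof.* The claim on supports follows from Proposition 2(b). For $m<n$, (9) and (10) give

$$\|y\|_{s_m+M_m}<2R_n<\|y\|_{s_n+M_n}.$$

Hence $s_n+M_n>s_m$, and so $s_n+t_n>s_m+t_m+\ell_m+1$. This orders the intervals.

If $J_n$ meets $(-\infty,T]$, then $2R_n<\|y\|_T$. Since $R_n\ge4R_{n-1}$, the sum is locally finite and belongs to $\mathcal L_{2e}$. It is time-invariant by construction, and causal because $t_n\ge M_n+1$.

By causality it remains to bound $\|\Phi(y')-\Phi(y)\|$ for $y,y'$ of finite energy. By subdividing the segment between them, we may assume that $\tilde y=y'-y$ has norm at most $R_1$. The difference $O_n$ of the $n$th terms then vanishes if $Z_n(y)$ is empty, and is otherwise supported in the interval $J_n$ of $y$. Let $J_n^-$ be the half-line preceding $J_n$. Changing first the argument of $F_n$ and then the trigger, we get from (9) and (10)

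$$\|O_n\|\le(1-\eta_n)\|\tilde y\|_{J_n}+2^{-n}\eta_n\|\tilde y\|_{J_n^-}.$$

By convexity of the square,

$$\|O_n\|^2\le(1-\eta_n)\|\tilde y\|_{J_n}^2+4^{-n}\eta_n\|\tilde y\|^2_{J_n^-}.$$

The $O_n$ have disjoint supports, so we add these inequalities. A time in $J_m$ receives total weight at most $1-\eta_m+\sum_{n>m}4^{-n}\eta_n\le1$. Any other time receives at most $\sum_n4^{-n}\eta_n\le1$. ∎

## IV. Converse Robust Contraction Analysis

### A. Problem Statement

Split $v$ and $w$ into $N$ channels. Channel $i$ has a multiplier $\Pi_i$ satisfying Assumption 1, with form $\sigma_i$. We call $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)$ admissible if each $\Delta_i$ is. The loop consists of (1) and

$$w=\Delta(v)+r,\tag{12}$$

where $r$ is the usual injected signal that tests internal stability.

**Assumption 2.** The map $g$ is globally Lipschitz. Solutions of (1) exist for all $t\ge0$, for every initial state and every input in $\mathcal L_{2e}$. There is $\gamma$ such that any two solutions satisfy, for all $T\ge0$,

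$$|\tilde x(T)|+\|\tilde x\|_{[0,T]}+\|\tilde e\|_T\le\gamma\big(|\tilde x(0)|+\|\tilde u\|_T\big).\tag{13}$$

This has three consequences that we use repeatedly.

1. *Convergence.* If $\tilde u\in\mathcal L_2$, then $\tilde x(t)\to0$. Indeed $\tilde x$ is square-integrable, and (13) can be restarted at a late time at which $|\tilde x|$ is small.
2. *Well-posedness.* If two inputs $w$ agree before time $t$, then $\|\tilde v\|_{[t,t+\tau]}\le C\sqrt\tau\,\|\tilde w\|_{[t,t+\tau]}$ for equal $d$ and $x(0)$. The contraction principle on successive short intervals gives a unique solution of the loop. On each bounded interval it is Lipschitz in $(d,r)$, uniformly over admissible $\Delta$.
3. *Concatenation.* Apply finitely many compactly supported inputs to $G$ in succession, from rest. As the pauses between them grow, the output differs in $\mathcal L_2$ by $o(1)$ from the sum of the delayed individual responses. This follows from (13), since the state at the start of each input tends to zero.

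Fix a reference input $d^*\in\mathcal L_{2e}$. For each $\Delta$, the *reference* is the solution of the loop from rest with $(d,r)=(d^*,0)$. We measure performance on a pair of solutions by

$$\|\tilde e\|_T^2+\varepsilon\|\tilde u\|_T^2\le\alpha^2\|\tilde d\|_T^2+c\|\tilde r\|_T^2+b\qquad\text{for all }T,\tag{14}$$

where $\varepsilon>0$. Up to the bias $b$, this says that the gain from $d$ to $e$ is strictly below $\alpha$ and that the gain from $(d,r)$ to $(w,e)$ is finite.

**Definition 4.** Condition $(\mathrm D_\alpha)$ holds if there are constants $\lambda_1,\dots,\lambda_N,\varepsilon>0$ such that

$$\|\delta_e\|^2-\alpha^2\|\delta_d\|^2+\sum_{i=1}^N\lambda_i\sigma_i(\delta_{v_i},\delta_{w_i})\le-\varepsilon\|\delta_u\|^2\tag{15}$$

for all solutions of (1), (2) with $x(0)=0$, $\delta_x(0)=0$ and continuous, compactly supported $u,\delta_u$.

The pointwise linear matrix inequality (LMI) of [2, Prop. 5], written for $\Pi_1,\dots,\Pi_N$ with a uniform margin, yields (15) by integration. For linear $G$, the Kalman–Yakubovich–Popov lemma [16] shows that $(\mathrm D_\alpha)$ is equivalent to this LMI with a constant matrix $P$.

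For the inputs in Definition 4, the difference quotients of $(v,e)$ along $u+s\delta_u$ converge locally uniformly to $(\delta_v,\delta_e)$. By (13) they are bounded in $\mathcal L_2$, so they also converge weakly. The left side of (15) is continuous and convex in $(\delta_v,\delta_e)$, hence weakly lower semicontinuous in these variables.

To state the hypothesis on $d^*$, apply Proposition 1 in each channel. The *extended system* consists of $G$ and the filters $w=\Theta^{-1}z$ and $y=\Psi v+\Gamma z$. Its input is $(z,d)$, and its state $\chi$ consists of $x$ and the filter states. Let $\chi^\circ,v^\circ,y^\circ$ be its *nominal response*, from rest with input $(0,d^*)$. The *limit set* $\Omega$ consists of the pairs $(\chi^0,d^0)$ such that, along some sequence $t\to\infty$,

$$\chi^\circ(t)\to\chi^0,\qquad d^*(t+\cdot)\to d^0\ \text{ in }\mathcal L_2[0,T]\text{ for every }T.$$

The disturbance is *matched* if, for constant matrices $E_1,E_2,E_3$,

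$$\begin{aligned}f(x,w,d)&=f(x,w+E_1d,0),\\ g(x,d)&=g(x,0)+E_2d,\\ h(x,w,d)&=h(x,w+E_1d,0)+E_3d.\end{aligned}$$

This covers the classical loop, in which external signals are added to $w$ and $v$. The input $d^*$ is *rich* if $(0,d)\in\Omega$ for every continuous, compactly supported $d$.

**Assumption 3.**

(a) Each $v_i^\circ$ is persistently aperiodic.

(b) Either $d^*$ is rich, or $\Omega$ is nonempty and $G$ is linear or has a matched disturbance.

The set $\Omega$ is nonempty if $x^\circ$ and $d^*$ are bounded and $d^*$ is uniformly continuous on $[0,\infty)$.

Rich inputs are generic, in the sense of Baire, for $\mathcal L_2$ convergence on bounded intervals. To see this, fix an integer $j$ and a member $d$ of a countable dense set. The requirement that $|\chi^\circ(t)|+\|d^*(t+\cdot)-d\|_{[0,j]}<1/j$ for some $t>j$ is open. It is also dense: truncate any input, wait, and append $d$.

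For rich $d^*$, part (a) holds as soon as each $v_i$ responds to some $d$ when $w=0$. Indeed, if $v_i^\circ-S_\tau v_i^\circ\in\mathcal L_2$, then the response of $v_i$ to each continuous, compactly supported $d$ is both $\tau$-periodic and square-integrable, hence zero.

### B. A Worst-Case Uncertainty

**Definition 5.** A *test* consists of a point $(\chi^0,d^0)\in\Omega$, signals $z^0,\tilde z,\tilde d$ supported in an interval $[1,\ell]$, and one action of length $\ell$ per channel, collected in $F=\operatorname{diag}(F_i)$. Its solutions $0$ and $1$ are those of the extended system from $\chi^0$ with inputs $(z^0,d^0)$ and $(z^0+\tilde z,d^0+\tilde d)$. We require that $F_i$ equal $z^0_i$ throughout a neighbourhood of $y_i^0$.

**Proposition 4.** *Let Assumptions 1, 2 and 3(b) hold, and let $(\mathrm D_\alpha)$ fail. For each $n\ge1$ there is a test such that, with norms taken on $[0,\ell]$,*

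$$n<\|\tilde u\|<2n,\qquad \|\tilde e\|^2-\alpha^2\|\tilde d\|^2>-\frac1n,\qquad \|z^1-F(y^1)\|<\frac1n.\tag{16}$$

*Proof.* Let $\eta>0$ be small, and put $A=3n/2$, $K=\lceil\eta^{-2}\rceil$ and $E=A^2/K$. Constants denoted by $C$ or $O(\cdot)$ depend only on $G$, the multipliers and $\alpha$.

*Step 1: separation.* To a pair of solutions of $G$ from rest, with continuous, compactly supported inputs, assign the vector

$$\zeta=\big(\|\tilde e\|^2-\alpha^2\|\tilde d\|^2,\ \sigma_1(\tilde v_1,\tilde w_1),\dots,\sigma_N(\tilde v_N,\tilde w_N)\big).$$

Let $Q$ be the set of vectors $\zeta/\|\tilde u\|^2$ for pairs with $0<\|\tilde u\|^2\le\eta^2E$. By (13), $Q$ is bounded by $C$.

We claim that the convex hull of $Q$ contains a point with all coordinates greater than $-\eta^2$. Otherwise, separation gives $\lambda=(\lambda_0,\dots,\lambda_N)\ge0$, with entries summing to one, whose inner product with every point of $Q$ is at most $-\eta^2$. Since $Q$ is bounded, we may increase the entries slightly so that all are positive, and then normalize to $\lambda_0=1$. Apply the resulting inequality to the inputs $u$ and $u+s\delta_u$, and let $s\to0$. Weak lower semicontinuity gives $(\mathrm D_\alpha)$, a contradiction.

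*Step 2: a single pair.* By Carathéodory's theorem, the point just found is a convex combination of at most $N+2$ elements of $Q$. Let their weights be $\mu_j$ and their input increments $\tilde u^{(j)}$. Concatenate $\lfloor\mu_jE/\|\tilde u^{(j)}\|^2\rfloor$ copies of the $j$th pair, for each $j$, with long pauses. The forms in $\zeta$ are bounded and shift-invariant, so cross terms between different copies tend to zero. Rounding costs $O(\eta^2E)$. We obtain one pair with

$$\|\tilde u\|^2=E\,(1+O(\eta^2)),\qquad \zeta\ge-C\eta^2E\quad\text{in each coordinate}.\tag{17}$$

*Step 3: the actions.* By Proposition 1 and (17), this pair satisfies $\|\tilde z_i\|\le\|\tilde y_i\|+C\eta\sqrt E$. For large $L$, let $p_i$ be the restriction of $\tilde y_i$ to $[0,L]$. Scaling down the restriction of $\tilde z_i$, if necessary, gives $q_i$ supported in $[0,L]$ with

$$\|q_i\|\le(1-\eta)\|p_i\|,\qquad \|q_i-\tilde z_i\|\le C\eta\sqrt E.$$

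Now repeat the pair $K$ times with period $L$, and let superscripts $0,1$ refer to the repeated pair on $[0,KL]$. With $\varphi(t)=\min\{(t-\eta)_+,1\}$, define

$$F_i(y)=z_i^0+\sum_{j=1}^{K-1}\varphi\!\left(\frac{\langle y-y_i^0,\,S_{(j-1)L}p_i\rangle}{\|p_i\|^2}\right)S_{jL}q_i,\tag{18}$$

omitting the sum if $p_i=0$. This map is causal, has bounded range and is constant near $y_i^0$. By Bessel's inequality its Lipschitz constant is at most $1-\eta$.

As $L\to\infty$, concatenation gives $y_i^1-y_i^0=\sum_{j=0}^{K-1}S_{jL}p_i+o(1)$. Therefore

$$F_i(y_i^1)-z_i^0=(1-\eta)\sum_{j=1}^{K-1}S_{jL}q_i+o(1).$$

The difference from $z_i^1-z_i^0$ has norm at most $C\sqrt E$ on the first period and $C\eta\sqrt E$ on each other period. For large $L$, the repeated pair thus satisfies

$$\|\tilde u\|=A(1+O(\eta^2)),\qquad \|\tilde e\|^2-\alpha^2\|\tilde d\|^2\ge-C\eta^2A^2,\qquad\|z^1-F(y^1)\|\le C\eta A.$$

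These give (16) when $\eta$ is small enough.

*Step 4: moving the pair to the limit set.* The estimates involve only increments, and (18) can be centred at any base solution. It therefore suffices to find a base solution issuing from $\Omega$, with $w=0$ on $[0,1]$, and a delay $t'\ge1$ with the following property. The delayed input increment must reproduce the delayed output increments to arbitrary accuracy. Write $(w',d')$ for the base input of Step 3.

- If $d^*$ is rich, take $t'=1$, the point $(0,S_1d')\in\Omega$ and $w^0=S_1w'$.
- If $G$ is linear, take $t'=1$, any point of $\Omega$ and $w^0=0$.
- If the disturbance is matched, take any $(\chi^0,d^0)\in\Omega$. Put $w^0=-E_1d^0$ on $[1,t']$, so that $x(t')\to0$ as $t'\to\infty$. Afterwards put $w^0=S_{t'}(w'+E_1d')-E_1d^0$, and use (13).

Finally, set $\ell=t'+KL$ and $z^0=\Theta w^0$, and truncate $z^0,\tilde z,\tilde d$ at time $\ell$. ∎

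The next result places infinitely many tests inside one time-invariant uncertainty.

**Proposition 5.** *Let Assumptions 1–3 hold, and let $(\mathrm D_{\alpha_n})$ fail for each $n\ge1$. Then there are one admissible $\Delta$, times $T_n$, and solutions of its loop from rest whose increments from the reference satisfy*

$$n<\|\tilde u\|_{T_n}<2n,\qquad \|\tilde e\|_{T_n}^2-\alpha_n^2\|\tilde d\|_{T_n}^2>-\frac1n,\qquad\|r\|_{T_n}\le\frac Cn,\tag{19}$$

*where $C$ does not depend on $n$.*

*Proof.* For each $n$, take a test from Proposition 4 with $\alpha=\alpha_n$. Let its length be $\ell_n$, and let its actions have common slack $\eta_n$ and bound $B_n$. We may decrease the $\eta_n$ so that they are nonincreasing.

*Step 1: tolerance of a test.* Fix $n$. A *$\nu$-replay* of the test is a pair of solutions of the extended system with inputs

$$(k*z^0,\ d)\qquad\text{and}\qquad(k*z^0+\tilde z,\ d+\tilde d).$$

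Their common initial state is within $\nu$ of $\chi^0$, and $\|d-d^0\|_{[0,\ell_n+1]}\le\nu$. The convolution acts channelwise, with kernels $k_i\ge0$ supported in $[-2\nu,2\nu]$ and of mass between $1-\nu$ and $1$.

Denote the signals of a replay by bars. By (13) and continuity of translation, they converge in $\mathcal L_2[0,\ell_n+1]$ to those of the test as $\nu\to0$, uniformly over replays. Hence we can fix $\nu_n\le\frac12$ such that every $\nu_n$-replay has two properties:

- (P1) $F(S_{-s}\bar y^0)=z^0$ for $|s|\le2\nu_n$.
- (P2) The replay satisfies (16), with $F(y^1)$ replaced by $\int k(s)S_sF(S_{-s}\bar y^1)\,ds$.

Put $\theta_n=\nu_n^2$.

*Step 2: the triggers.* We define compactly supported signals $z^{(n)}$ recursively, starting from $z^{(0)}=0$. Let $\chi^{(n)},y^{(n)}$ be the response of the extended system from rest to $(z^{(n)},d^*)$.

Suppose that $z^{(n-1)}$ is defined and vanishes after $t_{n-1}+\ell_{n-1}+1$. By Assumption 2, $y^{(n-1)}-y^\circ\in\mathcal L_2$ and $\chi^{(n-1)}(t)-\chi^\circ(t)\to0$. Since $\kappa v_i^\circ$ is a subvector of $y_i^\circ$, each $y_i^{(n-1)}$ is persistently aperiodic. Use it as the template of the $n$th trigger in channel $i$.

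Choose $R_n$ to satisfy (10) in all channels. Then choose $M_n$ to satisfy (7), using Proposition 2(a). Finally, choose $t_n$ to satisfy (10), far enough along the sequence defining $(\chi^0,d^0)$ that

$$|\chi^{(n-1)}(t_n)-\chi^0|\le\nu_n,\qquad \|d^*(t_n+\cdot)-d^0\|_{[0,\ell_n+1]}\le\nu_n.$$

Let $\bar k^n$ be the kernels obtained by applying the triggers to their own templates, and put

$$z^{(n)}=z^{(n-1)}+S_{t_n}(\bar k^n*z^0).$$

This completes the recursion. Propositions 3 and 1, applied in each channel, give $\Phi$ and an admissible $\Delta$.

*Step 3: the reference.* The signals $z^{(n)},y^{(n)}$ agree with $z^{(n-1)},y^{(n-1)}$ up to time $t_n$, so they have limits $z^*,y^*$. In particular, $y^*$ agrees with the $n$th template up to time $t_n\ge M_n+1$. By Proposition 2(c), its $n$th trigger is $\bar k^n$, which has mass at least $1-\nu_n$.

On $t_n+[0,\ell_n+1]$, the limit is therefore solution $0$ of a $\nu_n$-replay. By (P1), the $n$th term of $\Phi(y^*)$ is $S_{t_n}(\bar k^n*z^0)$. Summing gives $\Phi(y^*)=z^*$, so the limit is the reference of the loop.

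*Step 4: the perturbed solutions.* Drive the extended system from rest with $(z^*+S_{t_n}\tilde z,\ d^*+S_{t_n}\tilde d)$, using the increments of the $n$th test. Defining $r=w-\Delta(v)$ makes this a solution of the loop.

It agrees with the reference up to time $t_n$. Hence the first $n$ triggers and the first $n-1$ terms of (11) are unchanged. By the ordering in Proposition 3, all terms after the $n$th vanish up to $T_n=t_n+\ell_n$. On $t_n+[0,\ell_n+1]$ we have solution $1$ of the replay. Property (P2) now gives the first two claims of (19), together with $\|z-\Phi(y)\|_{T_n}<1/n$. The last claim follows from (6). ∎

### C. Robust Performance Condition

**Theorem 6.** *Let Assumptions 1–3 hold. For each $\alpha>0$, the following are equivalent.*

*(i) (Global gain.) For every admissible $\Delta$ there are $\varepsilon>0$, $c$ and $b$ such that (14) holds between the reference and every solution from rest.*

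*(ii) (Incremental gain.) There are $\varepsilon>0$ and $c$ such that (14) holds with $b=0$, for every admissible $\Delta$ and every pair of solutions from rest.*

*(iii) (Differential dissipation.) Condition $(\mathrm D_\alpha)$ holds.*

*When they hold, any two solutions of an admissible loop with the same $d$ and $r$, and with arbitrary initial states of $G$, satisfy $\tilde x(t)\to0$.*

*Proof.* Clearly (ii) implies (i).

Suppose that (iii) fails, and apply Proposition 5 with $\alpha_n=\alpha$. If (i) held for the resulting $\Delta$, then (14) and (19) would give $\varepsilon n^2\le1/n+cC^2/n^2+b$ for all $n$, which is impossible. Thus (i) implies (iii).

That (iii) implies (ii) follows from the path integration of [2] and the homotopy of [1]; see also [17]. We give the argument, which does not use Assumption 3.

Join two continuous, compactly supported inputs by a segment. Along it $\delta_u=\tilde u$, and $(\tilde v,\tilde e)$ is the average of $(\delta_v,\delta_e)$. By Jensen's inequality, (15) holds with increments in place of differential signals. By density and (13), it holds for all pairs of $\mathcal L_2$ inputs.

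Consider two finite-energy solutions of the loop with $\mu\Delta$, where $0\le\mu\le1$. Then $\sigma_i(\tilde v_i,\tilde w_i-\tilde r_i)\ge0$, so

$$\sigma_i(\tilde v_i,\tilde w_i)\ge-C\|\tilde r\|\big(\|\tilde u\|+\|\tilde r\|\big).$$

Young's inequality gives (14) with $T=\infty$, $b=0$ and constants independent of $\mu$ and $\Delta$.

Call $\mu$ *stable* if inputs $d,r\in\mathcal L_2$ always give $w\in\mathcal L_2$. For such $\mu$, truncating the inputs gives (14) for all $T$ and all pairs from rest. Comparison with the zero solution then gives $\|w\|_T\le C(\|d\|_T+\|r\|_T)$. Regarding $(\mu'-\mu)\Delta(v)$ as part of $r$ shows that every $\mu'\in[0,1]$ within a fixed distance of $\mu$ is stable. Since $0$ is stable, so is $1$, and (ii) follows.

For the last claim, replace each initial state by zero while keeping $(w,d)$. This changes $v$, and hence the required $r$, by a signal in $\mathcal L_2$. By (ii) we have $\tilde w\in\mathcal L_2$, and so $\tilde x(t)\to0$. ∎

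In particular, the infimal values of $\alpha$ in (i), (ii) and (iii) coincide. For stability alone, no gain bound has to be assumed.

**Corollary 7.** *Under Assumptions 1–3, exactly one of the following holds.*

*(a) Condition $(\mathrm D_\alpha)$ holds for some $\alpha$, and the maps $(d,r)\mapsto(w,e)$ of all admissible loops from rest have a common Lipschitz constant in $\mathcal L_2$ distance.*

*(b) For one admissible $\Delta$, there are inputs with $\|d-d^*\|+\|r\|\to0$ whose increments from the reference satisfy $\|\tilde w\|\to\infty$.*

*Proof.* The alternatives exclude each other. If some $(\mathrm D_\alpha)$ holds, Theorem 6 gives (a). Otherwise apply Proposition 5 with $\alpha_n=n^2$. By (13) and (19), $n^4\|\tilde d\|_{T_n}^2\le4\gamma^2n^2+1$, so $\|\tilde d\|_{T_n}\to0$ and $\|\tilde w\|_{T_n}\to\infty$. Truncating $\tilde d$ and $r$ at $T_n$ gives (b). ∎

The operator (11) has infinite memory. For gain-bounded blocks and uniform constants, finite memory is enough.

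**Corollary 8.** *Let Assumptions 2 and 3 hold with $\Pi_i=\operatorname{diag}(I,-I)$. Suppose that (i) holds for all admissible operators of finite memory, with $\varepsilon,c,b$ independent of the operator. Then $(\mathrm D_\alpha)$ holds.*

*Proof.* Let $\Delta$ be admissible and $\Lambda>0$. Cut the time axis at $s+\Lambda\mathbb Z$. On each piece, apply $\Delta$ to the input restricted to that piece and keep the output on that piece. Averaging over $s\in[0,\Lambda)$ gives a time-invariant operator $\Delta^\Lambda$ with nonexpansive blocks and memory $\Lambda$.

If $v$ vanishes for $t<0$, only a cut inside $[0,T]$ can affect the output up to time $T$. Hence $\|\Delta^\Lambda(v)-\Delta(v)\|_T\le(2T/\Lambda)\|v\|_T$. By well-posedness, the solutions for $\Delta^\Lambda$ converge on bounded intervals to those for $\Delta$ as $\Lambda\to\infty$. Inequality (14) passes to the limit, and Theorem 6 applies. ∎

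### D. Linear Nominal Systems

For a linear plant the test can be run at a very small amplitude, so a clock of finite energy suffices.

**Theorem 9.** *Let $G$ be linear and let Assumptions 1 and 2 hold. Let $d^*\in\mathcal L_{2e}$ be any input for which no $v_i^\circ$ is the zero signal. Then $(\mathrm D_\alpha)$ holds if and only if statement (i) of Theorem 6 holds with $b=0$ and with $\varepsilon,c$ independent of $\Delta$. In that case statement (ii) also holds.*

*Proof.* We have shown without Assumption 3 that $(\mathrm D_\alpha)$ implies (ii). Suppose that $(\mathrm D_\alpha)$ fails, fix a small $\eta$, and put $K=\lceil\eta^{-2}\rceil$.

Steps 1 and 2 of Proposition 4, with $E=1$, give increments $\tilde u,\tilde e,\tilde y,\tilde z$ satisfying (17). By linearity they can be scaled, delayed and added to any solution. Choose $L$, smooth $p_i$ supported in $(0,L)$, and $q_i$ supported in $[0,L]$, such that all these increments have norm at most $\eta/K$ on $[L,\infty)$ and

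$$\|p_i-\tilde y_i\|\le\eta/K,\qquad\|q_i\|\le(1-\eta)\|p_i\|,\qquad\|q_i-\tilde z_i\|\le C\eta.$$

Fix $M\ge1$ and $m>0$ with $\|y_i^\circ\|_M\ge m$ for all $i$. For $0\le j<K$ put

$$U_j=\sum_{l=0}^Nc_{jl}\,S_{M+2+(j(N+1)+l)L},$$

where $(c_{j0},\dots,c_{jN})$ is a unit vector solving the $N$ homogeneous equations $\langle y_i^\circ,U_j\dot p_i\rangle=0$. On signals supported in $[0,L]$, the $U_j$ are isometries whose ranges occupy consecutive intervals. The choice of coefficients removes the first-order effect of a timing error. That is, for a constant $C_1$ independent of $s$,

$$|\langle S_{-s}y_i^\circ-y_i^\circ,\,U_jp_i\rangle|\le C_1s^2\qquad(|s|\le1).\tag{20}$$

For small $\nu$, put $\theta=\eta\nu$, $R=m\theta/(8M)$ and $\varrho=\nu^{3/2}$. By Proposition 2(a), these data define a trigger with template $y_i^\circ$. With $\varphi$ as in (18), let

$$H_i(y)=\varrho\sum_{j=1}^{K-1}\varphi\!\left(\frac{\langle y-y_i^\circ,\,U_{j-1}p_i\rangle}{\varrho\|p_i\|^2}\right)U_jq_i,$$

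and let $H_i=0$ if $p_i=0$. This is an action shifted by $t_1=M+1$. Its bound is proportional to $\nu^{3/2}$, whereas $R$ is proportional to $\nu$. For small $\nu$, Proposition 3 therefore shows that

$$\Phi_i(y)=\int k_y(s)\,S_sH_i(S_{-s}y)\,ds$$

is time-invariant and nonexpansive. Let $\Delta$ be the corresponding admissible operator.

By (20), the arguments of $\varphi$ in $H_i(S_{-s}y_i^\circ)$ tend to zero with $\nu$, uniformly for $|s|\le2\nu$. Thus $\Phi(y^\circ)=0$ for small $\nu$, and the reference is the nominal response.

Add the input increment $\varrho\sum_jU_j\tilde u$ to this reference, and call the result solution $1$. The triggers are unchanged and have mass at least $1-\eta$. By (20), continuity of translation and the Lipschitz bound on $H_i$, we have for small $\nu$

$$\Big\|\Phi_i(y_i^1)-\varrho\sum_{j=1}^{K-1}U_jq_i\Big\|\le C\eta\varrho\sqrt K.$$

The signal $z_i^1=\varrho\sum_jU_j\tilde z_i$ is within $C\eta\varrho\sqrt K$ of the same sum, since $\eta\sqrt K\ge1$. By (6), the signal $r=w^1-\Delta(v^1)$ satisfies $\|r\|\le C\eta\varrho\sqrt K$.

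By (17), the input increment of solution $1$ has energy $\varrho^2K(1+O(\eta))$, and its value of $\|\tilde e\|^2-\alpha^2\|\tilde d\|^2$ is at least $-C\eta\varrho^2K$. Inequality (14) with $b=0$ would give $\varepsilon\le C(\eta+c\eta^2)$. This is false for small $\eta$. ∎

## V. Illustrative Examples

Both examples have one scalar block with $\Pi=\operatorname{diag}(1,-1)$.

### A. Set-Point Changes and a Two-Tone Input

Fix any $X\ge2$. Let $\beta$ be a smooth function supported in $[X,X+1]$, with $|\beta|\le\frac14$ and $\beta'(\bar x)=3$ at some point $\bar x$. Consider

$$\dot x_1=-x_1+w+d,\qquad \dot x_2=-x_2+\dot x_1,\qquad v=\tfrac12x_1+\beta(x_2),\qquad e=x_1.$$

Assumption 2 holds and the disturbance is matched.

First let $d^*$ be absolutely continuous, with $d^*(0)=0$ and $\|\dot d^*\|\le\frac12$. An example is the set-point change $\frac12(1-e^{-t})$. As long as the reference satisfies $|x_2|\le1$, we have $v=x_1/2$. Time invariance gives $\|w-S_\tau w\|_T\le\|v-S_\tau v\|_T$, and hence

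$$\|x_1-S_\tau x_1\|_T\le2\|d^*-S_\tau d^*\|\le\tau.$$

Thus $\|\dot x_1\|_T\le1$ and $|x_2(T)|\le1/\sqrt2$, so the reference never leaves this region. Any other solution from rest then satisfies

$$\|\tilde v\|_T\le\tfrac12\|\tilde x_1\|_T+\tfrac14\|\tilde x_2\|_T\le\tfrac34\|\tilde w+\tilde d\|_T.$$

It follows that $\|\tilde e\|_T\le\|\tilde w+\tilde d\|_T\le4(\|\tilde d\|_T+\|r\|_T)$. Statement (i) holds for every $\alpha>4$.

On the other hand, an input $w$ can hold $x_2$ at $\bar x$ for any length of time. There the linearization from $w$ to $v$ is

$$\frac1{2(s+1)}+\frac{3s}{(s+1)^2},$$

which has real part $7/4$ at $s=j$. Since $(\mathrm D_\alpha)$ requires differential gain below one in this channel, it fails for every $\alpha$. So Assumption 3(a) cannot be removed from Theorem 6.

Now let $d^*=\mu(\sin t+\sin\sqrt2\,t)$ for $t\ge0$, with $0<\mu\le1$. The nominal response stays in the region $|x_2|<2$, where the system is linear, and Assumption 3 holds. By Corollary 7, some admissible uncertainty makes the loop discontinuous at this input. This is true however small $\mu$ is and however large $X$ is.

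### B. The Zero Reference of a Linear System

For $a>0$ let

$$v=\frac1{s+1}\,d,\qquad e=\frac s{s+a}\,w.$$

Condition $(\mathrm D_\alpha)$ amounts to $1<\lambda<\alpha^2$. By Theorem 9, the best uniform, unbiased global gain bound is $1$ about every $d^*\ne0$.

About $d^*=0$ it is smaller. By Parseval's identity,

$$\Big\|\frac s{s+a}\,w\Big\|^2=\frac12\int_0^\infty ae^{-a\tau}\|w-S_\tau w\|^2d\tau.$$

For $w=\Delta(v)$, the right side is at most the same expression in $v$. Consequently $\|e\|\le\|d\|/(1+a)+\|r\|$. The ratio of the two gains is at least $1+a$, so the excitation hypothesis of Theorem 9 cannot be removed either.

## VI. Conclusion

Under Assumptions 1–3, robust continuity at one input implies robust incremental stability, and the robust global and incremental gains from rest coincide. The differential dissipation inequality with constant multiplier coefficients is necessary and sufficient for both gain bounds. In this setting, any conservatism of the LMI in [2] comes from its choice of storage function. We have not addressed when that function can be a Riemannian metric depending on the state alone.

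The worst-case operators here are nonlinear and dynamic, so the converse results do not apply to memoryless nonlinearities or to constant delays. Repeated blocks, several multipliers on one block, and asymptotically periodic references for nonlinear plants are also outside their scope.
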